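# A Rank-Based Multilevel Particle System and the Price of Unknown Error Bounds in the Estimation of Failure Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast multilevel methods for failure probabilities refine only in a band around the limit surface. The width of the band is computed from a known bound $C\alpha^{q\ell}$ on the error of a solver of cost $\alpha^{-r\ell}$. We determine what this knowledge is worth, assuming a uniform error bound of this form and the usual linear bound on the probability of values near the threshold.

We construct a particle system that selects by rank and is told neither $C$ nor $q$. It reaches root mean square error $\varepsilon$ with work of order $\varepsilon^{-2}$, $\varepsilon^{-2}|\log\varepsilon|^2$ and $\varepsilon^{-r/q}|\log\varepsilon|$ for $q>r/2$, $q=r/2$ and $q<r/2$, respectively. The last logarithm is necessary for algorithms that use the solver as a black box and do not know $q$. More precisely, if $q$ ranges over a compact set $Q\subset(0,r/2)$, the optimal overhead at level $L$ is of the order of the number of intervals of length $1/L$ needed to cover $Q$.

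Guaranteeing the sampling error is polynomially more expensive. If only a rate $q_0<q$ can be trusted and $q+q_0<r$, the optimal work for sampling error $\varepsilon=\alpha^{qL}$ at level $L$ is of order $\varepsilon^{-1-(r-q_0)/q}$. For $q_0=0$ this is the cost of classical multilevel Monte Carlo.

## 1 Introduction

A central task in uncertainty quantification is to compute the probability that a Quantity of Interest (QoI) $\mathcal G$ is negative. Typically only approximations $\mathcal G_\ell$ are available, with error of order $\alpha^{q\ell}$ and cost $\alpha^{-r\ell}$. Since the indicator of failure is discontinuous, classical Multilevel Monte Carlo (MLMC) [11] requires work of order $\varepsilon^{-1-r/q}$ for accuracy $\varepsilon$ when $q<r$.

Better rates come from refining only those samples whose sign is still in doubt. This is the principle of the selective refinement method of Elfverson, Hellman and Målqvist [7], of its extensions [5, 8, 12], and of the Multilevel Interacting Particle System (MLIPS) of Aylwin and Pinto [1]. All of these methods take an error bound, or at least the convergence rate, as input.

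Such input is hard to obtain. In the example of [1] on an L-shaped domain, the error constant is estimated numerically and $q=5/3$ is used, whereas the usual duality argument on quasi-uniform meshes gives $4/3$. An overestimated rate can make MLIPS inconsistent (Remark 4). Rates can be fitted during an MLMC computation [4], but a fit does not yield a bound valid at every parameter.

In this article we ask how far the complexity theorem of [1] can be freed from this input. We obtain three results.

1. The input can be dropped at no loss relative to [1]. A particle system that uses only the signs of $\mathcal G_\ell$ and the ranks of $|\mathcal G_\ell|$ attains the last row of the table below. Outside the critical case, it also adapts to errors that are bounded only in $L^p$ (Theorem 8).
2. For $q<r/2$, the logarithm that separates [1] from [7] is exactly the price of knowing only an interval containing $q$. We find the price for every compact set of candidate rates in $(0,r/2)$ (Theorem 11). For almost every rate, the obstruction occurs on a single fixed problem (Theorem 13).
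3. A guarantee on the sampling error has a polynomial price, which we determine when the true and the trusted rate add up to less than $r$ (Theorem 14).

| Method | Uses $q$ and the error constant | $q>r/2$ | $q=r/2$ | $q<r/2$ |
|---|---|---|---|---|
| Selective refinement [7] | yes | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-r/q}$ |
| MLIPS [1, Thm. 20] | yes | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log^4(1/\varepsilon)$ | $\varepsilon^{-r/q}\log(1/\varepsilon)$ |
| Theorem 8 | no | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-r/q}\log(1/\varepsilon)$ |

Our lower bounds hold for all adaptive randomized algorithms that access the problem through values of the $\mathcal G_\ell$. The closest earlier lower bound we know of concerns deterministic algorithms with exact evaluations of a Lipschitz QoI [2].

Several ingredients are borrowed. Stratified resampling of ordered particles is studied in [10, 13], selection by rank is used for rare events in [17], and second moments are treated through pairs of particles in [3]. Our combination of candidate rates is a variant of Lepski's method [14]. The lower bounds use disjoint perturbations, as is customary in information-based complexity [16]. Adaptation to unknown fidelities has been studied in optimization [9], and the contrast between adaptive estimates and adaptive guarantees is familiar in statistics [15].

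### 1.1 Paper Layout

Section 2 fixes the setting. Section 3 constructs and analyses the particle system. Section 4 determines the price of an unknown rate, and Section 5 that of a guaranteed sampling error. Section 6 concludes. The computations for the numbers of particles are collected in Appendix A.

### 1.2 Notation

For a measure $\nu$ we write $\nu(f):=\int f\,d\nu$. The length of an interval $I$ is $|I|$, and the cardinality of a finite set $J$ is $\#J$. Constants hidden in $\lesssim$ are independent of $\ell$, $L$ and the dimension. They depend on the problem only through the constants and exponents in Assumptions 1 and 2 and in the statement at hand.

## 2 General Context

### 2.1 Problem Setting and Numerical Approximation

Let $(\mathcal P,\mu)$ be a probability space, and fix $\alpha\in(0,1)$ and $r>0$. A *model* consists of measurable functions $\mathcal G,\mathcal G_0,\mathcal G_1,\ldots:\mathcal P\to\mathbb R$. We set
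$$
\mathbb H_\ell:=\mathbf 1_{\{\mathcal G_\ell<0\}},\qquad \mathbb H_{-1}:=0,\qquad P:=\mu(\mathcal G<0),\qquad P_\ell:=\mu(\mathbb H_\ell).
$$

**Assumption 1.** For some $q>0$ and $p\in[1,\infty]$ we have $\|\mathcal G-\mathcal G_\ell\|_{L^p(\mu)}\le C_{\mathcal G}\alpha^{q\ell}$ for all $\ell\in\mathbb N_0$. If $p=\infty$, the bound holds at every point.

**Assumption 2.** We have $\mu(|\mathcal G|\le z)\le C_\mu z$ for all $z>0$.

For $p=\infty$ these are, up to the value of $C_\mu$, Assumptions 2 and 5 of [1]. For fixed $C_{\mathcal G}$ and $C_\mu$, we write $\mathfrak M(q)$ for the class of models satisfying both with $p=\infty$. We define $\mathfrak M(0)$ by the same inequalities. The *effective rate* is $\bar q:=qp/(p+1)$, with $\bar q:=q$ if $p=\infty$.

### 2.2 Algorithms and Work

An *algorithm* successively chooses pairs $(y,\ell)$, receives $\mathcal G_\ell(y)$ and pays $\mathcal W_\ell:=\alpha^{-r\ell}$. Its choices, its almost surely finite stopping time and its output $X$ are measurable functions of the values received and of a random seed. We write $\mathtt{Wk}$ for its expected total payment and
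$$
\mathtt{Err}:=\mathbb E(|X-P|^2)^{1/2}.
$$
As in [1], only solver calls are charged.

### 2.3 Sign Changes

Define the decreasing sets and the error envelopes
$$
\mathcal D_\ell:=\{y: \mathbb H_\ell(y),\mathbb H_{\ell+1}(y),\ldots\text{ are not all equal}\},\qquad E_\ell:=\sup_{k\ge\ell}|\mathcal G-\mathcal G_k|.
$$
On $\mathcal D_\ell$, the value of $\mathcal G$ lies within $E_\ell$ of both a negative and a nonnegative number. Hence
$$
|\mathcal G|\le E_\ell\quad\text{and}\quad|\mathcal G_\ell|\le2E_\ell\qquad\text{on }\mathcal D_\ell. \tag{1}
$$
The following quantity measures how well the size of $|\mathcal G_\ell|$ singles out $\mathcal D_\ell$:
$$
\rho_\ell:=\int_{\mathcal D_\ell}\mu\big(|\mathcal G_\ell|\le|\mathcal G_\ell(y)|\big)\,\mu(dy).
$$
The first two bounds in the next lemma are standard (cf. [12, Prop. 2.3]).

**Lemma 3.** *Under Assumptions 1 and 2,*
$$
|P-P_\ell|\lesssim\alpha^{\bar q\ell},\qquad \mu(\mathcal D_\ell)\lesssim\alpha^{\bar q\ell},\qquad \rho_\ell\lesssim\alpha^{2\bar q\ell}.
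$$

*Proof.* Let $\delta:=\alpha^{\bar q\ell}$. Summing a geometric series gives $\|E_\ell\|_{L^p}\lesssim\alpha^{q\ell}=\delta^{1+1/p}$. By Markov's inequality, $\mu(E_\ell>C_{\mathcal G}\delta)\lesssim\delta$. For $p=\infty$ this set is empty. Assumption 2 then yields
$$
\mu(|\mathcal G|\le E_\ell)\lesssim\delta,\qquad \mu(|\mathcal G_\ell|\le z)\lesssim z+\delta\quad(z\ge0).
$$
The set $\{|\mathcal G|\le E_\ell\}$ contains both $\mathcal D_\ell$ and $\{\mathbb H_\ell\ne\mathbf 1_{\{\mathcal G<0\}}\}$, which proves the first two bounds. By (1) and Hölder's inequality,
$$
\rho_\ell\lesssim\int_{\mathcal D_\ell}(E_\ell+\delta)\,d\mu\lesssim\delta^{1+1/p}\delta^{1-1/p}+\delta^2=2\delta^2.\qquad\square
$$

**Remark 4.** Let $\mu$ be uniform on $[-1,1]$, and let $\mathcal G(y)=y$ and $\mathcal G_\ell(y)=y+\alpha^{q\ell}$. If MLIPS is run with a rate $q'>q$, its bands have centres $-\alpha^{q\ell}$ and widths $O(\alpha^{q'\ell})$. Consecutive bands are disjoint from some level on, so the particle system dies at a level bounded independently of $L$.

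The unnormalized Feynman–Kac measures are dominated by $\mu$, and their particle approximations are unbiased [6]. Each computed contribution therefore has mean at most $P_\ell-P_{\ell-1}$, while all later increments are positive and are lost. The bias stays bounded away from zero, whatever $L$ and the sample sizes.

## 3 Rank-Based Interacting Particle System

### 3.1 Selection by Rank

We order the particles by $|\mathcal G_\ell|$ and resample them on a mesh of the unit interval. Where the mesh is coarse, few particles survive, and they carry large weights. A *mesh* is a finite partition of $(0,1]$ into cells of the form $(a,b]$.

**Definition 5.** Let $L,N_0\in\mathbb N$, and let $\nu_0$ be the empirical measure of $N_0$ independent samples from $\mu$. For $\ell=0,\ldots,L-1$, given $\nu_\ell=\sum_iw^{(i)}\delta_{x^{(i)}}$, proceed as follows.

1. Label the particles so that $|\mathcal G_\ell(x^{(i)})|$ is nondecreasing in $i$, breaking ties by the previous labels.
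2. Set $T_\ell(u):=x^{(i)}$ for $\sum_{j<i}w^{(j)}<u\le\sum_{j\le i}w^{(j)}$.
3. Take a mesh $\mathcal T_\ell$, which may depend on $\nu_\ell$. Draw independent uniform points $U_I\in I$ for $I\in\mathcal T_\ell$, and set
$$
\nu_{\ell+1}:=\sum_{I\in\mathcal T_\ell}|I|\,\delta_{T_\ell(U_I)}.
$$

The *rank-based estimator* is
$$
\widehat P_L:=\sum_{\ell=0}^L\nu_\ell(\mathbb H_\ell-\mathbb H_{\ell-1}).
$$

Each particle of $\nu_\ell$ needs one evaluation of $\mathcal G_\ell$, because it inherits the value of $\mathcal G_{\ell-1}$ from its parent. The work is thus $N_0+\sum_{\ell<L}\#\mathcal T_\ell\,\mathcal W_{\ell+1}$. By construction,
$$
\int_0^1f(T_\ell(u))\,du=\nu_\ell(f),\qquad u\le\nu_\ell\big(|\mathcal G_\ell|\le|\mathcal G_\ell(T_\ell(u))|\big). \tag{2}
$$

### 3.2 Variance of the Particle System

The results of this subsection need no assumption on the model. Let $h_\ell(u)$ be the length of the cell of $\mathcal T_\ell$ containing $u$. For measurable $B\subseteq\mathcal P$, put
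$$
Z_\ell(B):=\mathbb E\int_0^1h_\ell(u)\mathbf 1_B(T_\ell(u))\,du,\qquad Y_\ell(B):=\frac{\mu(B)}{N_0}+\sum_{k<\ell}Z_k(B).
$$

**Lemma 6.**

*(a) For bounded $f$ we have $\mathbb E\,\nu_\ell(f)=\mu(f)$. Moreover, $\mathbb E\widehat P_L=P_L$ and*
$$
\operatorname{Var}\widehat P_L\le N_0^{-1}+\sum_{\ell<L}Z_\ell(\mathcal D_\ell).
$$

*(b) If $\kappa$ is measurable and $0\le\kappa(y,y')\le\mathbf 1_B(y)$, then*
$$
\mathbb E(\nu_\ell\otimes\nu_\ell)(\kappa)\le(\mu\otimes\mu)(\kappa)+Y_\ell(B).
$$
*In particular, $\operatorname{Var}\nu_\ell(B)\le Y_\ell(B)$.*

*Proof.* (a) Condition on the system up to $\nu_\ell$. By (2), $\nu_{\ell+1}(f)$ has conditional mean $\nu_\ell(f)$. Since the $U_I$ are independent, its conditional variance is at most
$$
\sum_I|I|\int_If(T_\ell(u))^2\,du=\int_0^1h_\ell(u)f(T_\ell(u))^2\,du.
$$
Summation by parts gives
$$
\widehat P_L=\nu_0(\mathbb H_L)+\sum_{\ell<L}(\nu_{\ell+1}-\nu_\ell)(\mathbb H_L-\mathbb H_\ell).
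$$
The terms of the sum are martingale differences, and $(\mathbb H_L-\mathbb H_\ell)^2\le\mathbf 1_{\mathcal D_\ell}$. This proves (a).

(b) We have $\mathbb E(\nu_0\otimes\nu_0)(\kappa)\le(\mu\otimes\mu)(\kappa)+\mu(B)/N_0$. Next,
$$
(\nu_{k+1}\otimes\nu_{k+1})(\kappa)=\sum_{I,I'\in\mathcal T_k}|I||I'|\,\kappa\big(T_k(U_I),T_k(U_{I'})\big).
$$
A term with $I\ne I'$ has conditional mean $\int_I\int_{I'}\kappa(T_k(u),T_k(u'))\,du'du$. As $\kappa\ge0$, these means add up to at most $(\nu_k\otimes\nu_k)(\kappa)$. The terms with $I=I'$ have total expectation at most $Z_k(B)$. The claim follows by induction. The variance bound is the case $\kappa(y,y')=\mathbf 1_B(y)\mathbf 1_B(y')$. $\square$

The recursion in Lemma 6 closes when the cell lengths are bounded by linear functionals of $\nu_\ell$.

**Proposition 7.** *Let $B_0\supseteq B_1\supseteq\cdots$ be measurable sets with $\mathcal D_\ell\subseteq B_\ell$. Let $n_\ell>0$ and measurable $\kappa_\ell:\mathcal P^2\to[0,2]$ be deterministic, and suppose that for $\ell<L$*
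$$
h_\ell(u)\le n_\ell^{-1}\,\nu_\ell\big(\kappa_\ell(T_\ell(u),\cdot)\big)\qquad\text{whenever }T_\ell(u)\in B_\ell. \tag{3}
$$
*Write $\kappa_\ell[B]:=\int_{B\times\mathcal P}\kappa_\ell\,d(\mu\otimes\mu)$ and $\sigma:=\sum_{\ell<L}2/n_\ell$. Then*
$$
Y_\ell(B)\le e^\sigma\Big(\frac{\mu(B)}{N_0}+\sum_{k<\ell}\frac{\kappa_k[B]}{n_k}\Big)\qquad\text{for }B\subseteq B_\ell,\ \ell\le L, \tag{4}
$$
*and*
$$
\operatorname{Var}\widehat P_L\le(1+\sigma e^\sigma)V,\qquad V:=\frac1{N_0}+\sum_{\ell<L}\frac{\kappa_\ell[\mathcal D_\ell]}{n_\ell}. \tag{5}
$$

*Proof.* Let $B\subseteq B_k$. We use (2), (3) and Lemma 6(b) with the kernel $\frac12\mathbf 1_B(y)\kappa_k(y,y')$ to obtain
$$
Z_k(B)\le n_k^{-1}\big(\kappa_k[B]+2Y_k(B)\big). \tag{6}
$$
Hence $Y_{k+1}(B)\le(1+2/n_k)Y_k(B)+\kappa_k[B]/n_k$, and iteration gives (4).

Since the sets $\mathcal D_\ell$ decrease, (4) implies $Y_\ell(\mathcal D_\ell)\le e^\sigma V$. Inserting this into (6), summing over the levels and applying Lemma 6(a) yields (5). $\square$

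### 3.3 Computation and Error Analysis

We now choose meshes that depend only on $L$ and the solver costs. Set $N_0:=\lceil L\mathcal W_L\rceil$ and, for $\ell<L$,
$$
t_\ell:=\frac1{\mathcal W_\ell},\qquad
n_\ell:=1+\frac{\mathcal W_L}{\mathcal W_\ell}\Big(\frac{L}{(\ell+1)^3}+\frac1{(L-\ell)^2}\Big),\qquad
n'_\ell:=\Big\lceil\frac{\mathcal W_L}{\mathcal W_\ell}\Big\rceil. \tag{7}
$$
The interior nodes of $\mathcal T_\ell$ are those of the following numbers that lie in $(0,1)$:
$$
u_i:=t_\ell\big((1+n_\ell^{-1})^i-1\big)\quad(i\in\mathbb N_0),\qquad
u'_i:=t_\ell^{1/2}\frac{i}{n'_\ell-i}\quad(0\le i<n'_\ell). \tag{8}
$$
The first family places about $n_\ell$ particles in each dyadic range of ranks above $t_\ell$. The second is needed only when $q=r/2$.

**Theorem 8.** *With the choices (7) and (8), the work of $\widehat P_L$ is deterministic and satisfies $\mathtt{Wk}\lesssim L\alpha^{-rL}$. Under Assumptions 1 and 2,*
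$$
\mathtt{Err}\lesssim
\begin{cases}
L^{-1/2}\alpha^{rL/2}&\text{if }\bar q>r/2,\\
L^{1/2}\alpha^{rL/2}&\text{if }\bar q=r/2\text{ and }p=\infty,\\
\alpha^{\bar qL}&\text{if }\bar q<r/2.
\end{cases}
$$
*Consequently, the error falls below $\varepsilon\in(0,\frac12)$ at work of order $\varepsilon^{-2}$, $\varepsilon^{-2}|\log\varepsilon|^2$ and $\varepsilon^{-r/\bar q}|\log\varepsilon|$, respectively. The estimator does not depend on $q$, $p$, $C_{\mathcal G}$ or $C_\mu$.*

*Proof.* Since $u_{i+1}-u_i=(u_i+t_\ell)/n_\ell$, we have
$$
h_\ell(u)\le(u+t_\ell)/n_\ell. \tag{9}
$$
By (2), condition (3) therefore holds with $B_\ell=\mathcal P$ and
$$
\kappa_\ell(y,y')=\mathbf 1_{\{|\mathcal G_\ell(y')|\le|\mathcal G_\ell(y)|\}}+t_\ell .
$$
Moreover, $\sigma\le2\sum_{k\ge1}k^2\alpha^{rk}\lesssim1$. Put $\hat q:=\min\{\bar q,r\}$. Lemma 3 gives $\kappa_\ell[\mathcal D_\ell]=\rho_\ell+t_\ell\mu(\mathcal D_\ell)\lesssim\alpha^{2\hat q\ell}$. Adding the squared bias to (5), we arrive at
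$$
\mathtt{Err}^2\lesssim\alpha^{2\bar qL}+\frac1{L\mathcal W_L}+\sum_{\ell<L}\frac{\alpha^{2\hat q\ell}}{n_\ell}. \tag{10}
$$
Appendix A bounds the work, evaluates (10) and treats the critical case. The statement in terms of $\varepsilon$ follows by taking the smallest $L$ for which the error bound is at most $\varepsilon$. $\square$

**Remark 9.** The user chooses a budget, through $L$, and obtains the accuracy stated for the unknown rate. The estimator does not report that accuracy, and Section 5 quantifies the cost of guaranteeing it. The particles are never moved, so the mixing hypothesis [1, Assumption 18] is not needed. For the same reason, and unlike MLIPS, the method creates no new points near the limit surface.

## 4 The Price of an Unknown Rate

### 4.1 A Family of Examples

For all lower bounds we take $C_{\mathcal G}\ge1$, $C_\mu\ge10$ and the uniform measure on $\mathcal P=[-1,1]^s$, where $s\ge2$. We perturb the synthetic example of [1],
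$$
\mathcal G^\circ(y):=\tfrac14(y_1^2+y_2^2)-\vartheta,\qquad\vartheta\in[0,\tfrac18]\text{ fixed}.
$$
The density of $\mathcal G^\circ$ is at most $\pi$ everywhere and equals $\pi$ on $[0,\frac18]$. The *base model* has $\mathcal G=\mathcal G_\ell=\mathcal G^\circ$ for all $\ell$. It belongs to every class $\mathfrak M(q)$.

Fix a smooth nondecreasing function $\omega$ that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $\omega(\frac12)=\frac12$ and $|\omega(x)-\frac12|\ge|x-\frac12|$ on $[0,1]$. A *fold* is a triple $(I,\eta,m)$, where $I=[a,b]$ with $0<a<b\le\min\{2a,\frac18\}$, $\eta\in(0,\frac14]$ and $m\in\mathbb N_0$. Its cutoff function is
$$
\chi(z):=\omega\Big(\frac{z-a}{\eta|I|}\Big)\,\omega\Big(\frac{b-z}{\eta|I|}\Big).
$$
Take at most countably many folds whose intervals have disjoint interiors and for which $\sum_k\eta_k\le\frac12$. They define the *folded model*
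$$
\mathcal G:=\mathcal G^\circ\Big(1-2\sum_k\chi_k(\mathcal G^\circ)\Big),\qquad
\mathcal G_\ell:=\mathcal G^\circ\Big(1-2\sum_{k:\,m_k<\ell}\chi_k(\mathcal G^\circ)\Big).
$$
Each fold adds a thin failure region that the levels $\ell\le m$ do not resolve. We say that a run of an algorithm *probes* $(I,m)$ if it requests some $\mathcal G_\ell(y)$ with $\ell>m$ and $\mathcal G^\circ(y)$ in the interior of $I$.

**Lemma 10.**

*(a) A folded model belongs to $\mathfrak M(q)$, $q\ge0$, if $2\max I\le\alpha^{qm}$ for each of its folds $(I,\eta,m)$.*

*(b) Suppose that one folded model arises from another by adding the fold $(I,\eta,m)$. Then their failure probabilities differ by $\pi(1-\eta)|I|$. If an algorithm, run on the model without this fold, probes $(I,m)$ with probability at most $\frac12$, then $\mathtt{Err}\ge|I|/\sqrt2$ on one of the two models.*

*Proof.* (a) At each point at most one fold is active. It contributes at most $2\max I$ to $|\mathcal G-\mathcal G_\ell|$, and only when $\ell\le m$. This gives Assumption 1.

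We have $|\mathcal G|=|\mathcal G^\circ|$ unless $\mathcal G^\circ$ lies in one of the two end pieces, of length $\eta|I|$, of some fold. Parametrize such a piece by the argument $x\in[0,1]$ of $\omega$. There $|\mathcal G|\le z$ forces $2a|x-\frac12|\le z$, which confines $\mathcal G^\circ$ to a set of length at most $\eta|I|z/a\le\eta z$. Thus
$$
\mu(|\mathcal G|\le z)\le\pi\Big(2z+2z\sum_k\eta_k\Big)\le10z.
$$

(b) The set $\{\chi>\frac12\}$ has length $(1-\eta)|I|$. The failure probabilities $P$ and $P'$ therefore differ by $\pi(1-\eta)|I|\ge2|I|$. Run the algorithm on both models with the same seed. With probability at least $\frac12$ there is no probe, and the two runs return the same value $X$. On this event,
$$
(X-P)^2+(X-P')^2\ge\tfrac12(P-P')^2\ge2|I|^2.
$$
Hence the two mean square errors add up to at least $|I|^2$. $\square$

In this section we use the intervals
$$
I_i:=\frac{\alpha^i}{16}\,[1,2-\alpha],\qquad|I_i|=\frac{1-\alpha}{16}\,\alpha^i,\qquad i\in\mathbb N_0 .
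$$
They are disjoint because $2-\alpha<1/\alpha$. A fold $(I_i,\eta,m)$ satisfies the condition of Lemma 10(a) whenever $i\ge qm$.

### 4.2 The Optimal Overhead

For a set $Q$ of rates, let $J_L(Q):=\{\lfloor qL\rfloor:q\in Q\}$. Up to a constant factor, $\#J_L(Q)$ is the number of intervals of length $1/L$ needed to cover $Q$. We consider the requirement
$$
\mathtt{Err}\le K\alpha^{qL}\quad\text{for every }q\in Q\text{ and every model in }\mathfrak M(q). \tag{11}
$$

**Theorem 11.** *Let $Q\subset(0,r/2)$ be nonempty and compact.*

*(a) There is $K>0$ such that for every $L\in\mathbb N$ some algorithm, which uses $Q$ and $C_{\mathcal G}$, satisfies (11) and has work $\lesssim\#J_L(Q)\,\alpha^{-rL}$ in every run.*

*(b) In the setting of Section 4.1, for every $K>0$ there are $c>0$ and $L_0$ with the following property. If $L\ge L_0$, every algorithm satisfying (11) has $\mathtt{Wk}\ge c\,\#J_L(Q)\,\alpha^{-rL}$ on the base model.*

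*Proof.* (a) Fix $\beta\in(2\max Q,r)$. For $j\in J_L(Q)$, define the bands
$$
\mathcal A^j_\ell:=\{|\mathcal G_\ell|\le2C_{\mathcal G}\alpha^{j\ell/L}\}.
$$
Run Definition 5 with $N_0=\lceil\mathcal W_L\rceil$ and the following meshes. The interval $(0,\nu_\ell(\mathcal A^j_\ell)]$ is split into $n_\ell:=\lceil\alpha^{-\beta(L-\ell)}\rceil$ equal cells, and the rest of $(0,1]$ forms one cell. Empty cells are omitted. Since $\beta<r$, the work is $\lesssim\mathcal W_L$.

Let $X_j$ be the median of five independent runs, and let $C_j:=[X_j-\alpha^j,X_j+\alpha^j]$. Starting from $0$, project successively onto the intervals $C_j$, $j\in J_L(Q)$, in order of decreasing $j$. Return the result $X$. The total work is $\lesssim\#J_L(Q)\,\mathcal W_L$.

Now take $q\in Q$ and a model in $\mathfrak M(q)$. Put $\varepsilon:=\alpha^{qL}$ and $i:=\lfloor qL\rfloor$, and let $j\in J_L(Q)$ with $j\le i$. By (1) and Assumption 2, we have $\mathcal D_\ell\subseteq\mathcal A^j_\ell$ and $\mu(\mathcal A^j_\ell)\lesssim\alpha^{j\ell/L}$. By (2), Proposition 7 applies with $B_\ell=\mathcal D_\ell$, $\kappa_\ell(y,y')=\mathbf 1_{\mathcal A^j_\ell}(y')$ and $\sigma\lesssim1$. The mean square error of a single run is therefore
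$$
\lesssim\varepsilon^2+\alpha^{rL}+\sum_{\ell<L}\alpha^{(q+j/L)\ell}\alpha^{\beta(L-\ell)}\lesssim\varepsilon\alpha^j,
$$
where we used $q+j/L\le2\max Q<\beta$. In particular, a single run has error larger than $\alpha^j$ with probability $\lesssim\varepsilon\alpha^{-j}$.

Let $e_1,\ldots,e_5$ be the absolute errors of the five runs, and let $\Delta_j:=\operatorname{dist}(P,C_j)$. At least three of the $e_k$ are no smaller than $|X_j-P|$. Hence
$$
\Delta_j^2\le\sum_{k_1<k_2<k_3}e_{k_1}^2\,\mathbf 1_{\{e_{k_2}>\alpha^j\}}\mathbf 1_{\{e_{k_3}>\alpha^j\}}.
$$
By independence,
$$
\mathbb E\Delta_j^2\lesssim\varepsilon\alpha^j(\varepsilon\alpha^{-j})^2\le\varepsilon^2\alpha^{i-j}.
$$
After the projection onto $C_i$, the distance to $P$ is at most $2\alpha^i+\Delta_i$. Projections are $1$-Lipschitz, so a later projection onto $C_j$ increases this distance by at most $\Delta_j$. It follows that
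$$
\mathtt{Err}\lesssim\alpha^i+\varepsilon\sum_{j\le i}\alpha^{(i-j)/2}\lesssim\varepsilon,
$$
uniformly in $q\in Q$.

(b) Choose $d\in\mathbb N$ with $(1-\alpha)\alpha^{-d}>16\sqrt2K$. Set $L_0:=\lceil(d+1)/\min Q\rceil$ and $m:=L-L_0\ge0$. Let $j=\lfloor qL\rfloor$ with $q\in Q$. Then
$$
0\le qm\le qL-d-1<j-d,
$$
so the model with the single fold $(I_{j-d},\frac14,m)$ lies in $\mathfrak M(q)$. Furthermore, $|I_{j-d}|/\sqrt2>K\alpha^j\ge K\alpha^{qL}$.

By (11) and Lemma 10(b), the algorithm probes $(I_{j-d},m)$ on the base model with probability greater than $\frac12$. This holds for every $j\in J_L(Q)$. The intervals are disjoint, so different values of $j$ require different solver calls. Therefore
$$
\mathtt{Wk}\ge\tfrac12\,\#J_L(Q)\,\mathcal W_m=\tfrac12\alpha^{rL_0}\,\#J_L(Q)\,\alpha^{-rL}.\qquad\square
$$

**Remark 12.** For a single rate, the optimal work is of order $\alpha^{-rL}$, as attained in [7]. For a nondegenerate interval it is of order $L\alpha^{-rL}$. This is the bound of [1], and Theorem 8 attains it without knowing the interval or $C_{\mathcal G}$. For an affine copy of the middle-thirds Cantor set, it is of order $L^{\log2/\log3}\alpha^{-rL}$. The overhead arises although the level $L$ is given: it is the cost of finding where in $\mathcal P$ to refine.

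Part (b) does not rely on rough models. The perturbed functions have the form $a\Phi(\mathcal G^\circ/a)$, where $\Phi$ is a fixed smooth function that equals the identity outside a compact set. They are thus uniformly Lipschitz. For $\vartheta=0$ they have the form $a\Psi(y/\sqrt a)$ with $\Psi$ of bounded Hessian, and so they are uniformly bounded in $C^2$.

### 4.3 A Lower Bound for a Fixed Model

The convergence theorem of [1] concerns one model as $L\to\infty$, whereas the examples above change with $L$. The next result shows that the factor $L$ cannot be reduced in the former sense either. An exceptional set of rates is unavoidable, since an algorithm may be tuned to the true rate.

**Theorem 13.** *In the setting of Section 4.1, let $(\mathsf A_L)_{L\in\mathbb N}$ be algorithms such that $\mathsf A_L$ spends at most $w_L$ in every run, where $w_L=o(L\alpha^{-rL})$. Then for Lebesgue-almost every $q\in(0,r/2)$ there is a model in $\mathfrak M(q)$, with $\mathcal G$ continuous and all $\mathcal G_\ell$ smooth, on which*
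$$
\limsup_{L\to\infty}\ \alpha^{-qL}\,\mathtt{Err}(\mathsf A_L)=\infty .
$$

*Proof.* Call a folded model *finite* if it has finitely many folds, each of the form $(I_i,2^{-k},m)$ with $k\in\mathbb N$. There are countably many finite models. For a finite model $\mathfrak m$ and integers $L>d\ge1$, let $S(\mathfrak m,d,L)$ be the set of indices $i$ such that $\mathsf A_L$, run on $\mathfrak m$, probes $(I_i,L-d)$ with probability greater than $\frac12$. For fixed $d$,
$$
\#S(\mathfrak m,d,L)\le2w_L/\mathcal W_{L-d}=o(L).
$$
The set of $q$ with $\lceil q(L-d)\rceil\in S(\mathfrak m,d,L)$ has measure at most $\#S(\mathfrak m,d,L)/(L-d)$, which tends to zero. By Fatou's lemma, the rates that belong to this set for all large $L$ form a null set. Fix $q$ outside the countable union of these null sets over $\mathfrak m$ and $d$.

We construct finite models $\mathfrak m_n\in\mathfrak M(q)$, starting from the base model $\mathfrak m_0$. Given $\mathfrak m_{n-1}$, there are arbitrarily large $L_n$ with
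$$
i_n:=\lceil q(L_n-n)\rceil\notin S(\mathfrak m_{n-1},n,L_n).
$$
Choose one with $L_n\ge2n$. For $n\ge2$, take it so large that
$$
|I_{i_n}|\le|I_{i_{n-1}}|/20\qquad\text{and}\qquad\mathcal W_{L_n-n}>\max_{k<n}w_{L_k}.
$$
Adding the fold $(I_{i_n},2^{-n-1},L_n-n)$ to $\mathfrak m_{n-1}$ gives another model in $\mathfrak M(q)$. By Lemma 10(b), $\mathsf A_{L_n}$ has error at least $|I_{i_n}|/\sqrt2$ on one of these two models. Let $\mathfrak m_n$ be that one.

Let $\mathfrak m_\infty$ consist of all the folds that were kept. It lies in $\mathfrak M(q)$ by Lemma 10(a). Each $\mathcal G_\ell$ involves finitely many folds and is smooth. The function $\mathcal G$ is continuous, because the intervals accumulate only at $0$ and $|\mathcal G|\le|\mathcal G^\circ|$.

The algorithm $\mathsf A_{L_n}$ cannot afford any level at which $\mathfrak m_\infty$ and $\mathfrak m_n$ differ, so its output is the same on both. Their failure probabilities differ by at most $\pi\sum_{k>n}|I_{i_k}|\le\frac\pi{19}|I_{i_n}|$. Hence, on $\mathfrak m_\infty$,
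$$
\mathtt{Err}(\mathsf A_{L_n})\ge\Big(\frac1{\sqrt2}-\frac\pi{19}\Big)|I_{i_n}|\ge\frac{\alpha(1-\alpha)}{32}\,\alpha^{-qn}\,\alpha^{qL_n}.
$$
Letting $n\to\infty$ completes the proof. $\square$

## 5 The Price of a Guaranteed Sampling Error

In practice one often fixes the level $L$ and a tolerance $\varepsilon$, and samples until $P_L$ is known to that tolerance. Suppose that only a pessimistic rate $q_0\ge0$ can be trusted. We call an algorithm *$\varepsilon$-reliable on $\mathfrak M(q_0)$* if
$$
\mathbb E(|X-P_L|^2)^{1/2}\le\varepsilon\quad\text{for every model in }\mathfrak M(q_0).
$$
Such an algorithm may estimate the true rate and constant along the way, and stop early if they appear favourable. The next theorem determines how much this can save.

**Theorem 14.** *Let $0\le q_0<q$.*

*(a) Suppose that $q+q_0<r$, and let $\varepsilon=\alpha^{qL}$. There is an algorithm, using $L$, $\varepsilon$, $q_0$ and $C_{\mathcal G}$, that is $\varepsilon$-reliable on $\mathfrak M(q_0)$ and has $\mathtt{Wk}\lesssim\alpha^{-(r+q-q_0)L}$ on $\mathfrak M(q)$.*

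*(b) In the setting of Section 4.1, for every $K>0$ there is $c>0$ such that the following holds for all large $L$. Every algorithm that is $K\alpha^{qL}$-reliable on $\mathfrak M(q_0)$ has $\mathtt{Wk}\ge c\,\alpha^{-(r+q-q_0)L}$ on the base model, which lies in $\mathfrak M(q)$.*

*Proof.* (a) We use MLMC with selective refinement and a pilot run. The shifted frequency estimate below was proposed as a heuristic in [7].

To sample $\xi_\ell:=\mathbb H_\ell-\mathbb H_{\ell-1}$, draw $y\sim\mu$ and evaluate $\mathcal G_0(y),\ldots,\mathcal G_\ell(y)$ in turn. Return $0$ as soon as $|\mathcal G_k(y)|>2C_{\mathcal G}\alpha^{q_0k}$ for some $k<\ell$. On $\mathfrak M(q_0)$ this returns $\xi_\ell(y)$, by (1). By Assumption 2 and $q_0<r$, its expected cost is $\lesssim c_\ell:=\alpha^{(q_0-r)\ell}$.

For each $\ell\le L$, independently, draw $n:=\lceil1/\varepsilon\rceil$ pilot samples of $\xi_\ell$. Let $R_\ell$ be the number of nonzero ones, and put
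$$
\hat v_\ell:=\frac{R_\ell+1}{n+1},\qquad
\theta_\ell:=\frac{\sqrt{\hat v_\ell c_\ell}}{\sum_{k\le L}\sqrt{\hat v_kc_k}},\qquad
N_\ell:=\Big\lceil\frac{\hat v_\ell}{\varepsilon^2\theta_\ell}\Big\rceil.
$$
Let $X$ be the sum over $\ell\le L$ of the averages of $N_\ell$ fresh samples of $\xi_\ell$.

With $v_\ell:=\mu(\xi_\ell\ne0)$, the binomial formula gives $\mathbb E(v_\ell/\hat v_\ell)=1-(1-v_\ell)^{n+1}\le1$. Given the pilot samples of the other levels, $\theta_\ell$ is nondecreasing in $R_\ell$ and $v_\ell/\hat v_\ell$ is nonincreasing. Chebyshev's association inequality thus gives $\mathbb E(\theta_\ell v_\ell/\hat v_\ell)\le\mathbb E\theta_\ell$. Since $X$ is conditionally unbiased for $P_L$,
$$
\mathbb E|X-P_L|^2\le\sum_{\ell\le L}\mathbb E\frac{v_\ell}{N_\ell}\le\varepsilon^2\sum_{\ell\le L}\mathbb E\theta_\ell=\varepsilon^2 .
$$
On $\mathfrak M(q)$, Lemma 3 gives $\mathbb E\hat v_\ell\le v_\ell+\varepsilon\lesssim\alpha^{q\ell}$. By Minkowski's inequality and $q+q_0<r$,
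$$
\mathtt{Wk}\lesssim(n+1)\sum_{\ell\le L}c_\ell+\varepsilon^{-2}\Big(\sum_{\ell\le L}\sqrt{c_\ell\,\mathbb E\hat v_\ell}\Big)^2\lesssim\alpha^{-(r+q-q_0)L}.
$$

(b) Let $a:=\alpha^{q_0L}/16$. The interval $[a,2a]$ contains $\lfloor\alpha^{(q_0-q)L}/(32K)\rfloor$ intervals $I$ of length $2K\alpha^{qL}$ with disjoint interiors. For each of them, the model with the single fold $(I,\frac14,L-1)$ lies in $\mathfrak M(q_0)$ by Lemma 10(a). It satisfies $P_L=P$, as does the base model.

Since $|I|/\sqrt2>K\alpha^{qL}$, Lemma 10(b) forces the algorithm to probe each $(I,L-1)$ on the base model with probability greater than $\frac12$. Thus
$$
\mathtt{Wk}\ge\tfrac12\big\lfloor\alpha^{(q_0-q)L}/(32K)\big\rfloor\,\alpha^{-rL},
$$
which gives the claim for large $L$. $\square$

**Remark 15.** For $q_0=0$ and $q<r$, the optimal work is of order $\alpha^{-(q+r)L}$, which is the classical MLMC bound [1, Prop. 11]. In this case no numerical procedure for estimating $q$ and $C_{\mathcal G}$ can make a band-based method reliable and preserve its advantage over MLMC.

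Part (b) also shows that reliability at the canonical cost $\varepsilon^{-2}$ requires $q+q_0\ge r$. The threshold $q=r$ of MLMC and the threshold $q=r/2$ of MLIPS correspond to the two extremes $q_0=0$ and $q_0=q$ of this condition.

## 6 Conclusions

Under a uniform error bound and Assumption 2, the complexity bounds of MLIPS can be attained without knowing the rate or the constant of the solver. For $q\ge r/2$, selection by rank matches the bounds of selective refinement with known error bounds. For $q<r/2$ it loses one logarithm, and no black-box algorithm can avoid this loss over an interval of rates. A trusted rate matters much more for guarantees: without one, and for $q<r$, a guaranteed sampling error costs as much as classical MLMC.

We have not addressed the optimality of the bound at $q=r/2$, nor the critical case for errors bounded only in $L^p$. Our results concern orders of work, and the practical performance of the meshes (8) remains to be tested numerically.

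## Appendix A. Number of Particles per Level

We complete the proof of Theorem 8. Since $n_\ell\ge1$, the number of nodes $u_i$ in $(0,1)$ is at most
$$
\frac{\log(1+\mathcal W_\ell)}{\log(1+1/n_\ell)}\lesssim(\ell+1)n_\ell .
$$
Thus $\#\mathcal T_\ell\lesssim(\ell+1)n_\ell+n'_\ell$, and (7) gives
$$
\mathtt{Wk}\lesssim L\mathcal W_L+\sum_{\ell<L}\Big((\ell+1)\mathcal W_\ell+\frac{L\mathcal W_L}{(\ell+1)^2}+\frac{(\ell+1)\mathcal W_L}{(L-\ell)^2}+\mathcal W_L\Big)\lesssim L\mathcal W_L .
$$

### A.1 Case $\bar q>r/2$

Here $2\hat q>r$. From $n_\ell\ge L\mathcal W_L/((\ell+1)^3\mathcal W_\ell)$ we obtain
$$
\sum_{\ell<L}\frac{\alpha^{2\hat q\ell}}{n_\ell}\le\frac1{L\mathcal W_L}\sum_{\ell\ge0}(\ell+1)^3\alpha^{(2\hat q-r)\ell}\lesssim\frac1{L\mathcal W_L}.
$$
Since also $\alpha^{2\bar qL}\lesssim(L\mathcal W_L)^{-1}$, the bound (10) gives $\mathtt{Err}^2\lesssim L^{-1}\alpha^{rL}$.

### A.2 Case $\bar q<r/2$

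Here $\hat q=\bar q$. From $1/n_\ell\le(L-\ell)^2\alpha^{r(L-\ell)}$ we obtain
$$
\sum_{\ell<L}\frac{\alpha^{2\bar q\ell}}{n_\ell}\le\alpha^{2\bar qL}\sum_{k\ge1}k^2\alpha^{(r-2\bar q)k}\lesssim\alpha^{2\bar qL}.
$$
Since $(L\mathcal W_L)^{-1}\le\alpha^{2\bar qL}$, the bound (10) gives $\mathtt{Err}^2\lesssim\alpha^{2\bar qL}$.

### A.3 Case $q=r/2$ and $p=\infty$

We bound $Z_\ell(\mathcal D_\ell)$ directly. Put
$$
\tau_\ell:=t_\ell^{1/2}=\alpha^{q\ell},\qquad \mathcal A_\ell:=\{|\mathcal G_\ell|\le2C_{\mathcal G}\tau_\ell\},\qquad M_\ell:=\nu_\ell(\mathcal A_\ell).
$$
With $K:=\max\{1,6C_\mu C_{\mathcal G}\}$ we have $\mathbb EM_\ell=\mu(\mathcal A_\ell)\le K\tau_\ell/2$. Moreover,
$$
\sum_{k<L}\frac{\tau_k}{n_k}\le\tau_L\sum_{j\ge1}j^2\alpha^{rj/2}\lesssim\tau_L. \tag{12}
$$

*Fluctuations of $M_\ell$.* For $y\in\mathcal A_\ell$ and $k\le\ell$ we have $|\mathcal G_k(y)|\le4C_{\mathcal G}\tau_k$. By Assumptions 1 and 2, the kernels from the proof of Theorem 8 therefore satisfy $\kappa_k[\mathcal A_\ell]\lesssim\tau_\ell\tau_k$. Lemma 6(b), (4), (12) and $N_0^{-1}\le\tau_L$ give
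$$
\operatorname{Var}M_\ell\lesssim\tau_\ell\tau_L. \tag{13}
$$

*Cells near zero.* We claim that
$$
h_\ell(u)\le2(K+1)^2\,\tau_\ell/n'_\ell\qquad\text{for }0<u\le\min\{K\tau_\ell,1\}. \tag{14}
$$
If $n'_\ell<2(K+1)$, this follows from (9), which gives $h_\ell(u)\le(K+1)\tau_\ell$. Otherwise, let $i$ be the largest index with $u'_i<u$. Then $n'_\ell-i>n'_\ell/(K+1)\ge2$, so $u'_{i+1}$ is defined and
$$
h_\ell(u)\le u'_{i+1}-u'_i=\frac{\tau_\ell n'_\ell}{(n'_\ell-i)(n'_\ell-i-1)}\le\frac{2(K+1)^2\tau_\ell}{n'_\ell}.
$$

*Conclusion.* By (1), $\mathcal D_\ell\subseteq\mathcal A_\ell$. By (2), $T_\ell(u)\in\mathcal D_\ell$ then implies $u\le M_\ell$, so that
$$
Z_\ell(\mathcal D_\ell)\le\mathbb E\int_0^{M_\ell}h_\ell(u)\,du.
$$
If $M_\ell\le K\tau_\ell$, the integral is $\lesssim\tau_\ell^2/n'_\ell\le\tau_L^2$ by (14). If $M_\ell>K\tau_\ell$, then $M_\ell\ge t_\ell$ and $M_\ell\le2(M_\ell-\mathbb EM_\ell)$. In that case (9) bounds the integral by
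$$
2M_\ell^2/n_\ell\le8(M_\ell-\mathbb EM_\ell)^2/n_\ell.
$$
Together with (13), this gives $Z_\ell(\mathcal D_\ell)\lesssim\tau_L^2+\tau_L\tau_\ell/n_\ell$. Lemma 6(a) and (12) now yield $\operatorname{Var}\widehat P_L\lesssim L\tau_L^2$. The squared bias is $\lesssim\tau_L^2$ by Lemma 3, and so $\mathtt{Err}^2\lesssim L\alpha^{rL}$. $\square$
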